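# LOCATION WITHOUT SYMMETRY: LEAST FAVORABLE PATHS AND THE PRICE OF AN UNKNOWN SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymmetric shape has no natural center, so the statistician is free to define one. We ask how much is lost by not knowing the shape when the center and its equivariant estimator are both chosen as well as possible. For every $L^1$-compact class of densities with a uniformly bounded moment of some positive order, and every continuous positive benchmark variance, we find the exact limit of the minimax ratio of variance to benchmark. The role of Huber's least favorable distribution is taken by paths of shapes. For the strongly unimodal, possibly asymmetric, $\epsilon$-contaminations of the Gaussian, the best guaranteed efficiency is $1-2\epsilon+o(\epsilon)$. We also find the order of the loss in finite samples, at any fixed confidence level of at least 90% and for $n$ above a threshold depending only on that level. In the worst case, matching $n$ observations from a known shape takes order $nk^2$ observations for $k$ arbitrary shapes, and order $n\min(k,n)$ for $k$ strongly unimodal shapes. For the class of all strongly unimodal shapes the order is $n^2$, whereas under symmetry it is known to be $n$.

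*Key words and phrases:* Robustness, adaptive estimation, asymmetric shapes, minimax efficiency, strong unimodality, Hellinger distance.

## 1. Introduction

Huber (1964) showed that the asymptotic variance which can be guaranteed over a convex class of symmetric shapes is governed by the member with least Fisher information. A second line of work, from Stein (1956) to Stone (1975) and Beran (1978), showed that a center of symmetry can asymptotically be estimated as well as if the shape were known. Morgenthaler and Hurvich (1991) contrasted these two attitudes, selecting a representative shape and estimating the shape. They also suggested three changes to Huber's problem: to use efficiency in place of variance, to admit asymmetric shapes, and to work with more than one representative. They select representatives by the Kullback-Leibler divergence, and do not determine how well location can be estimated once these changes are made. That question is the subject of this paper.

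Without symmetry one must first say what is being estimated. Bickel and Lehmann (1975) proposed choosing among measures of location by the accuracy with which they can be estimated. We allow every choice.

A *shape* is a distribution $F$ on $\mathbb R$ with a density $f$, and $F+t$ is its translate by $t$. The shape is *strongly unimodal* if $-\log f$ is convex. An *estimator* is a Borel function of independent, identically distributed observations that satisfies
$$T(x_1+t,\dots,x_N+t)=T(x_1,\dots,x_N)+t .$$
Under $F+\theta$ such an estimator scatters around $\theta+c(F)$ for some $c(F)$. It thus defines its own center, and only its spread needs to be judged.

Given a class $\mathcal F$ of shapes and a benchmark $v(F)>0$, we are led to the minimax problem
$$W_N=\inf_T\ \sup_{F\in\mathcal F}\ \frac{N\operatorname{Var}_F(T)}{v(F)} . \tag{1.1}$$
The choice $v=1$ is Huber's criterion. If $v=1/J$, where $J(F)$ is the Fisher information for location, then $1/W_N$ is the best efficiency that can be guaranteed. We prove three results.

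i) For compact classes with a moment bound and continuous $v$, the value $W_N$ decreases to $\Lambda^2$. Here $\Lambda$ is the greatest long-run speed, in a weighted information metric, at which a distribution can travel along the line while its shape stays in $\mathcal F$ (Theorem 3.1). In a symmetric class nothing is faster than rigid translation. An asymmetric shape can go faster by deforming as it moves.

ii) In the asymmetric class of Morgenthaler and Hurvich, no center and no estimator improves on the guaranteed efficiency of the sample mean, to first order in the contamination (Theorem 3.2).

iii) At a fixed confidence level, and for $n$ not too small, serving $k$ shapes with one estimator multiplies the required sample size $n$ by a factor whose worst-case order is $k^2$. For strongly unimodal shapes the order is $\min(k,n)$ (Theorem 4.1).

The closest finite-sample results assume symmetry. Gupta, Lee and Price (2023) attain a smoothed Fisher information bound. Compton and Valiant (2025) match the known-shape rate for symmetric strongly unimodal shapes up to logarithms, and Wang and Gao (2026) remove the logarithms. Theorem 4.1 shows that no definition of the center extends these last two results to asymmetric shapes. The work of Jaeckel (1971) and Collins (1976) on asymmetric contamination keeps the target fixed.

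For a single shape, the limit of (1.1) goes back to Port and Stone (1974). It is classical that orthogonal parameters need not exist (see Cox and Reid (1987)); Corollary 3.2 gives the exact price of this failure for location. The duality between paths and potentials used in Section 3 is borrowed from geometry and dynamics (Federer (1974), Contreras *et al.* (1998)).

Throughout, we write
$$d(F,G)=2\|\sqrt f-\sqrt g\|,\qquad A(F,G)=\int\sqrt{fg}=1-d(F,G)^2/8,$$
where $\|\cdot\|$ is the $L^2$ norm. Then $J(F)=\lim_{t\to0}d(F,F+t)^2/t^2\in(0,\infty]$. In smooth families, $d^2$ agrees locally with twice the Kullback-Leibler divergence.

The next section shows the phenomenon in a three-parameter model. Section 3 treats compact classes, and Section 4 treats finite samples.

## 2. An example

Consider the asymmetric Laplace densities
$$\frac1{a+b}\exp\{-(x-\theta)_+/a-(\theta-x)_+/b\}.$$
Put $s=a+b$, $p=a/s$ and $q=1-p$, so that $J=1/(s^2pq)$. Conditioning on the sign of $X-\theta$ shows that the variance of the score in the direction $(\mathrm d\theta,\mathrm da,\mathrm db)$ is
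$$p\Big(\frac{\mathrm da}a\Big)^2+q\Big(\frac{\mathrm db}b\Big)^2+pq\Big(\frac{\mathrm d\theta}{spq}+\frac{\mathrm da}a-\frac{\mathrm db}b\Big)^2 .$$
After division by $J$ this becomes
$$(\mathrm d\theta+s\,\mathrm dp)^2+\mathrm d\ell^2,\qquad \mathrm d\ell^2=s^2\,\mathrm dp^2+pq\,\mathrm ds^2 . \tag{2.1}$$

A smooth center has information bound $1/J$ only if its differential is $\mathrm d\theta+s\,\mathrm dp$. When $s$ is known, $\theta+sp$ is such a center. When $s$ is unknown there is none, because the integral of $s\,\mathrm dp$ around a loop need not vanish.

Restrict the shapes to $p_0\le p\le1-p_0$ and $s_0\le s\le1$, where $0<p_0<1/2$ and $0<s_0<1$. Corollary 3.2 will show that the best guaranteed efficiency tends, as $N\to\infty$, to $1/(1+\kappa^2)$, where $\kappa$ is the supremum of $|\oint s\,\mathrm dp|/\oint\mathrm d\ell$ over loops. By (2.1), $\kappa\le1$. The boundary of the rectangle gives
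$$\kappa\ge\frac{(1-2p_0)(1-s_0)}{(1-2p_0)(1+s_0)+2(1-s_0)\sqrt{p_0(1-p_0)}} .$$
The efficiency is therefore below one, and it tends to exactly $1/2$ as $p_0,s_0\to0$. The loss is caused by a loop of shapes, and cannot be seen at any single shape.

## 3. Compact classes of shapes

### 3.1 *Least favorable paths*

Let $\mathcal M=\{F+t:F\in\mathcal F,\ t\in\mathbb R\}$. We make two assumptions.

(A1) $\mathcal F$ is nonempty and compact in $L^1$ (equivalently, for $d$), and $\sup_{F\in\mathcal F}\int|x|^\gamma\,\mathrm dF<\infty$ for some $\gamma>0$.

(A2) $v$ is a positive, continuous, translation invariant function on $\mathcal M$.

The class need not be convex, and the densities need not be smooth.

A *path* is a map $\tau\mapsto P_\tau$ from an interval $[0,\tau_1]$ into $\mathcal M$ such that $d(P_\tau,P_{\tau'})\le|\tau-\tau'|$. Its *cost* is $\int_0^{\tau_1}v(P_\tau)^{1/2}\,\mathrm d\tau$. Let $C(t)$ be the infimum of the costs of paths that start in $\mathcal F$ and end in $\mathcal F+t$, with $C(t)=\infty$ if there are none. Define
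$$\Lambda=\limsup_{t\to\infty}\ t/C(t).$$

**THEOREM 3.1.** *Under* (A1) *and* (A2), *the sequence $W_N$ is nonincreasing, $W_N\ge\Lambda^2$ for every $N$, and*
$$\lim_{N\to\infty}W_N=\Lambda^2 .$$
*For each $\lambda>\Lambda$ there is one center $c$ on $\mathcal M$, with $c(P+t)=c(P)+t$, that has for all large $N$ an unbiased estimator of variance at most $\lambda^2v(P)/N$ at every $P\in\mathcal M$.*

**PROOF.** Let $T$ be an estimator on $M\le N$ observations. Its average over all ordered subsamples of size $M$ has the same mean and at most $M/N$ times the variance (Hoeffding (1948)). This gives the monotonicity. It also reduces the last assertion to the limit formula.

*Step 1: the lower bound.* Suppose that $N\operatorname{Var}_F(T)\le\lambda^2v(F)$ on $\mathcal F$, and put $c(P)=E_PT$. For $P,Q\in\mathcal M$, let $p_N,q_N$ be the joint densities of the sample, let $\Delta=c(P)-c(Q)$, and let $\bar c=(c(P)+c(Q))/2$. We have $\|\sqrt{p_N}-\sqrt{q_N}\|^2\le Nd(P,Q)^2/4$. As in Ibragimov and Has'minskii (1981), the Cauchy-Schwarz inequality gives
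$$\Delta^2=\Big(\int(T-\bar c)(p_N-q_N)\Big)^2\le\frac{Nd(P,Q)^2}{2}\Big(\operatorname{Var}_PT+\operatorname{Var}_QT+\frac{\Delta^2}2\Big).$$
Hence
$$\Delta^2\big(1-Nd(P,Q)^2/4\big)\le\lambda^2d(P,Q)^2\,\frac{v(P)+v(Q)}2 .$$
So $c$ is continuous, and therefore bounded on $\mathcal F$. Summing over finer and finer partitions shows that $c$ changes along a path by at most $\lambda$ times the cost. Thus $t-2\sup_{\mathcal F}|c|\le\lambda C(t)$, and $\Lambda\le\lambda$.

For the upper bound, fix $\lambda>\Lambda$ and $0<\eta<1$.

*Step 2: from paths to chains.* Let $m(P)$ solve $\int\arctan(x-m)\,\mathrm dP(x)=0$. This reference center is equivariant and weakly continuous. By compactness and translation invariance, both $m$ and $v$ are uniformly continuous on $\mathcal M$, and $v$ is bounded away from $0$ and $\infty$. Since $m$ is bounded on $\mathcal F$ and $C(-t)=C(t)$, the definition of $\Lambda$ provides an $L\ge1$ such that
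$$\text{every path of cost at most }L+1\text{ changes }m\text{ by less than }\lambda L. \tag{3.1}$$

We need a version of $d$ that applies to empirical distributions. Let $\varphi_h$ be the $N(0,h^2)$ density. For arbitrary probability measures put
$$S_hP=2\big(\sqrt{P*\varphi_h+h}-\sqrt h\big),\qquad d_h(P,Q)=\|S_hP-S_hQ\| .$$
Then $\|S_hP\|\le2$, the distance $d_h$ is translation invariant, and $d_h\le d$. For each shape, $S_hF\to2\sqrt f$ in $L^2$ as $h\to0$. Because $d_h\le d$, the convergence is uniform on $\mathcal F$, and hence on $\mathcal M$. Consequently
$$\epsilon_h=\sup_{P,Q\in\mathcal M}\big(d(P,Q)-d_h(P,Q)\big)\to0 .$$

An *$h$-chain* is a sequence $P_0,\dots,P_q$ in $\mathcal M$ with $d_h(P_i,P_{i+1})\le h$. Its cost is $\sum_iv(P_i)^{1/2}d_h(P_i,P_{i+1})$. We claim that, for all small $h$,
$$\text{every $h$-chain of cost at most }L+1\text{ changes }m\text{ by at most }\lambda L. \tag{3.2}$$

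Suppose not, and take offending chains along a sequence $h\to0$. Translate them so that $m(P_0)=0$, and stop them when $|m|$ first exceeds $\lambda L$. For small $h$ they lie in the compact set $\{P\in\mathcal M:|m(P)|\le\lambda L+1\}$.

Turn each chain into a step function $P^h_\tau$ that stays at $P_i$ for time $d_h(P_i,P_{i+1})$ and then remains at the last point. The total times are bounded, and
$$d(P^h_\tau,P^h_{\tau'})\le|\tau-\tau'|+h+\epsilon_h .$$
By the Arzelà-Ascoli argument, there is a subsequence along which the total times converge and the step functions converge uniformly. The limit is a path of cost at most $L+1$ that changes $m$ by at least $\lambda L$. This contradicts (3.1).

*Step 3: a center.* Fix $h$ so small that (3.2) holds, that $h\max v^{1/2}\le1$, and that $v(Q)\le(1+\eta)^2v(P)$ whenever $d_h(P,Q)\le h$. Every $h$-chain splits into pieces of cost between $L$ and $L+1$ and one remainder of smaller cost. It therefore changes $m$ by at most $\lambda(\text{cost}+L)$. Define
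$$c(P)=\sup\{m(P_q)-\lambda\cdot\text{cost}\},$$
the supremum being over all $h$-chains that start at $P$, including the trivial one. Then $c$ is equivariant and $m\le c\le m+\lambda L$. Placing one step in front of a chain shows that
$$c(Q)-c(P)\le\lambda v(P)^{1/2}d_h(P,Q)\qquad\text{if }d_h(P,Q)\le h. \tag{3.3}$$

Extend the construction to any probability measure $R$ at $d_h$-distance less than $h/2$ from $\mathcal M$ by
$$\tilde c(R)=\sup\big\{c(Q)-(1+\eta)^2\lambda v(Q)^{1/2}d_h(R,Q):\ Q\in\mathcal M,\ d_h(R,Q)<h/2\big\}.$$
Let $F\in\mathcal F$, put $\lambda_F=\lambda v(F)^{1/2}$ and $\beta=\eta h/25$, and suppose that $d_h(R,F)\le\beta$. Every $Q$ in the supremum satisfies $d_h(F,Q)\le h$. By (3.3), its term is at most
$$c(F)+\lambda_F\big(2\beta-\eta\,d_h(F,Q)\big).$$
The term for $Q=F$ is at least $c(F)-4\lambda_F\beta$. So the supremum can be taken over $\{Q:d_h(F,Q)<h/4\}$, a set that does not depend on $R$. It follows that
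$$\tilde c(R)=g_F(S_hR)\qquad\text{if }d_h(R,F)\le\beta, \tag{3.4}$$
where
$$g_F(y)=\sup_{Q\in\mathcal M:\ d_h(F,Q)<h/4}\big\{c(Q)-(1+\eta)^2\lambda v(Q)^{1/2}\|y-S_hQ\|\big\}.$$
The function $g_F$ is Lipschitz on $L^2$ with constant $(1+\eta)^3\lambda_F$. It is bounded on $\|y\|\le2$, uniformly in $F$.

*Step 4: the estimator.* Let $\hat F_N$ be the empirical distribution, let $M_N$ be the order statistic of rank $\lceil N/2\rceil$, and let $B$ be a large constant. Put $T_N=\tilde c(\hat F_N)$ if this is defined and lies within $B$ of $M_N$. Otherwise put $T_N=M_N$. This rule is equivariant. It is Borel because $\tilde c(\hat F_N)$ is lower semicontinuous on an open set.

We have $P_F(|M_N|>x)\le\{4P_F(|X_1|>x)\}^{N/2}$. By (A1), the fourth moment of $T_N$ is therefore bounded uniformly in $F$ for large $N$. For large $B$, the event $|M_N|>B/2$ has exponentially small probability.

Let $u=(\hat F_N-F)*\varphi_h$. Since $d_h(\hat F_N,F)\le\|u\|/\sqrt h$ and $E\|u\|^2\le\|\varphi_h\|^2/N$, the bounded differences inequality shows that $d_h(\hat F_N,F)>\beta$ also has exponentially small probability. With (3.4), these facts give
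$$\sup_{F\in\mathcal F}N\,E_F\big(T_N-g_F(S_h\hat F_N)\big)^2\to0. \tag{3.5}$$

Put $b=f*\varphi_h+h$. Pointwise,
$$\big|S_h\hat F_N-S_hF-u/\sqrt b\big|\le u^2/h^{3/2},$$
and $E\int u^4=O(N^{-2})$ uniformly in $F$. Up to an error that tends to zero in mean square, $\sqrt N(S_h\hat F_N-S_hF)$ therefore equals $N^{-1/2}\sum_iY_F(X_i)$, where
$$Y_F(x)=\big(\varphi_h(\cdot-x)-f*\varphi_h\big)/\sqrt b .$$
These random elements of $L^2$ are centered and bounded. By Jensen's inequality,
$$\operatorname{Var}_F\langle y,Y_F(X_1)\rangle\le\int y^2\,\frac{f*\varphi_h}{b}\le\|y\|^2 . \tag{3.6}$$

Now let $F_N\to F$ in $\mathcal F$. A maximal coupling of $X'\sim F_N$ and $X\sim F$ gives $E\|Y_{F_N}(X')-Y_F(X)\|^2\to0$. We apply the central limit theorem in Hilbert space, noting that the normalized sums have the same second moment as their limit. It follows that under $F_N$ the law of $\sqrt N(S_h\hat F_N-S_hF_N)$ converges, in quadratic Wasserstein distance, to that of a centered Gaussian element $Z$.

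By (3.6), the covariance operator of $Z$ is at most the identity. The Gaussian Poincaré inequality (Bogachev (1998)) then gives $\operatorname{Var}G(Z)\le K^2$ for every $K$-Lipschitz function $G$. The standard deviation of such a function changes by at most $K$ times the Wasserstein distance. Apply this to $G(y)=\sqrt N\,g_{F_N}(S_hF_N+y/\sqrt N)$ and use (3.5). We obtain
$$\limsup_N\ N\operatorname{Var}_{F_N}(T_N)/v(F_N)\le(1+\eta)^6\lambda^2 .$$
The same argument applies along subsequences, so compactness gives $\limsup W_N\le(1+\eta)^6\lambda^2$. Finally, let $\eta\downarrow0$ and $\lambda\downarrow\Lambda$. □

### 3.2 *Symmetric shapes and parametric families*

The two classical values are special cases of Theorem 3.1.

**COROLLARY 3.1.** *Assume* (A1) *and* (A2). *If all shapes in $\mathcal F$ are symmetric about zero, then $\lim W_N=\sup_{F\in\mathcal F}1/(v(F)J(F))$.*

**PROOF.** Call the supremum $\Lambda_0^2$. Translating $F$ rigidly by $t>0$ costs $t\sqrt{v(F)J(F)}$, so $\Lambda\ge\Lambda_0$.

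For symmetric $F$ and $G$, reflection about $t$ gives $d(F,G+t)=d(F+2t,G+t)$. Hence $d(F,F+2t)\le2d(F,G+t)$. Along a path, the center of symmetry $\theta_\tau=m(P_\tau)$ is continuous. By the last inequality,
$$\limsup_{\tau'\to\tau}\frac{|\theta_{\tau'}-\theta_\tau|}{|\tau'-\tau|}\le J(P_\tau)^{-1/2}\le\Lambda_0v(P_\tau)^{1/2}$$
at every $\tau$. The center therefore moves by at most $\Lambda_0$ times the cost. □

With $v=1$ this is Huber's value $1/\inf J$. When $J$ is finite and continuous, the choice $v=1/J$ gives full adaptation, uniformly over the class.

Next let $\mathcal F=\{F_\xi:\xi\in\Xi\}$, with $\Xi\subset\mathbb R^p$ compact and convex. Call the family *regular* if $(\theta,\xi)\mapsto f_\xi(\cdot-\theta)^{1/2}$ is one-to-one and continuously differentiable into $L^2$, with nonsingular information matrix. Completing the square, write Fisher's quadratic form divided by $J(F_\xi)$ as
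$$(\mathrm d\theta+\alpha)^2+\mathrm d\ell^2 .$$
Here $\alpha$ is a linear form, and $\mathrm d\ell^2$ a positive definite quadratic form, in $\mathrm d\xi$.

**COROLLARY 3.2.** *For a regular family satisfying* (A1), *and for $v=1/J$,*
$$\lim W_N=1+\kappa^2,\qquad\kappa=\sup_\Gamma\frac{|\oint_\Gamma\alpha|}{\oint_\Gamma\mathrm d\ell},$$
*where $\Gamma$ runs over the closed Lipschitz curves in $\Xi$ and $0/0=0$.*

**PROOF.** Up to parametrization, the paths are the Lipschitz curves $(\theta_\tau,\xi_\tau)$. The cost of such a curve, traversed at unit speed, is $\int\{(\mathrm d\theta+\alpha)^2+\mathrm d\ell^2\}^{1/2}$. Closing the curve $\xi_\tau$ by a segment shows that $|\int\alpha|\le\kappa\int\mathrm d\ell+O(1)$. The change in $\theta$ is thus at most
$$\int|\mathrm d\theta+\alpha|+\kappa\int\mathrm d\ell+O(1)\le\sqrt{1+\kappa^2}\cdot\text{cost}+O(1).$$

Conversely, suppose that $-\oint_\Gamma\alpha=\kappa'\oint_\Gamma\mathrm d\ell>0$. Travel around $\Gamma$ repeatedly, with $\mathrm d\theta+\alpha=\mathrm d\ell/\kappa'$. The ratio of displacement to cost is $\sqrt{1+\kappa'^2}$. Rigid translation gives the ratio one, which covers the case $\kappa=0$. □

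### 3.3 *Asymmetric contamination of the Gaussian*

Morgenthaler and Hurvich (1991) introduce the class $AS(\epsilon,\Phi)$ of strongly unimodal densities $f\ge(1-\epsilon)\varphi$, where $\varphi$ is the standard normal density.

**THEOREM 3.2.** *For $\mathcal F=AS(\epsilon,\Phi)$ and $v=1/J$,*
$$W_N=1+2\epsilon+o(\epsilon)\qquad\text{as }\epsilon\to0,$$
*uniformly in $N\ge1$. The sample mean attains this value up to $o(\epsilon)$.*

**PROOF.** *Upper bound.* Write $f=(1-\epsilon)\varphi e^w$. Then $w\ge0$, the function $w-x^2/2$ is concave, and $\int(1-e^{-w})f=\epsilon$. The inequality
$$0\le w(x+y)\le w(x)+w'(x)y+y^2/2$$
holds for all $y$, so $w'^2\le2w$. In particular, $\sqrt w$ is 1-Lipschitz. Also $(1-\epsilon)\int w\varphi\le\epsilon$. For fixed $R>4$, the last two facts give $w\le C_R\epsilon^{2/3}$ on $[-R,R]$.

The score $\psi=-f'/f=x-w'$ is nondecreasing. For small $\epsilon$ it is therefore at least $R-1$ on $(R,\infty)$, and at most $1-R$ on $(-\infty,-R)$. So the tails of $f$ are uniformly exponential, and its variance $\sigma^2$ tends to one uniformly over the class. Integration by parts, together with $2ww'\le w^2+2w$, gives
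$$(R-1)\int_R^\infty w^2f\le\int_R^\infty w^2\psi f\le w(R)^2f(R)+\int_R^\infty(w^2+2w)f .$$
The left tail is treated in the same way. Hence
$$\int w^2f\le O_R(\epsilon^{4/3})+\Big(C_R\epsilon^{2/3}+\frac2{R-2}\Big)\int wf .$$
Use $w\le1-e^{-w}+w^2/2$, and let first $\epsilon\to0$ and then $R\to\infty$. This yields $\int wf\le\epsilon+o(\epsilon)$, uniformly over the class.

The squared $L^2(F)$-distance from $\psi$ to the affine functions is $J-1/\sigma^2$. Therefore
$$\sigma^2J-1\le\sigma^2\int(\psi-x)^2f\le2\sigma^2\int wf\le2\epsilon+o(\epsilon).$$
For the sample mean, the ratio in (1.1) is $\sigma^2J$.

*Lower bound.* Let $w(x)=\operatorname{dist}(x,h\mathbb Z)^2/2$. The function
$$x^2/2-w(x)=\max_{j\in\mathbb Z}\,(jhx-j^2h^2/2)$$
is convex. Thus the densities
$$p_\tau(x)=\varphi(x-\tau)e^{w(x)}/Z(\tau),$$
with $Z(\tau)$ the normalizing constant, are strongly unimodal. They satisfy $P_{\tau+h}=P_\tau+h$. As $\tau$ grows, the Gaussian factor advances while the corners of the log-density stay in place.

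Let $g$ be bounded and $h$-periodic with average $\bar g$, and let $\pi$ be a fixed polynomial. The Fourier transform of $\pi\varphi$ decreases rapidly, so the Fourier series of $g$ gives
$$\int\pi(x-\tau)\varphi(x-\tau)g(x)\,\mathrm dx=\bar g\int\pi\varphi+O(h^3\sup|g|),$$
uniformly in $\tau$. It follows that
$$Z(\tau)=1+\frac{h^2}{24}+O(h^3),\qquad E_\tau(X-\tau)^2=1+O(h^3),$$
$$J(P_\tau)=E_\tau\big(X-\tau-w'(X)\big)^2=1+\frac{h^2}{12}+O(h^3).$$

We can thus choose $h^2=24\epsilon(1-o(1))$ so that every shape $P_\tau-\tau$ belongs to $AS(\epsilon,\Phi)$. These shapes form a compact subclass on which $J$ is continuous. The squared $d$-speed of $\tau\mapsto P_\tau$ is $\operatorname{Var}_\tau(X)\le1+O(h^3)$. Theorem 3.1, applied to the subclass, gives
$$W_N\ge1+h^2/12+O(h^3)=1+2\epsilon+o(\epsilon).\qquad\square$$

On the symmetric members of this class, adaptive estimators are asymptotically fully efficient. Once asymmetry is admitted, their first-order advantage over the mean can no longer be guaranteed, however the center is defined.

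## 4. Several shapes in finite samples

In a finite class, a path cannot leave the translates of one shape, so there is no loss in the limit. The question is how many observations are needed before that limit becomes relevant.

Fix $0<\delta\le1/10$. To avoid moment conditions we measure spread by $r(T,F)$, the smallest half-length of a closed interval that contains $T$ with probability at least $1-\delta$ under $F$. The midpoint of that interval plays the role of the center.

Let $N(n,\mathcal F)$ be the least $N$ with the following property. Whenever each $F\in\mathcal F$ is given its own estimator $T_F$ on $n$ observations, there is a single estimator $T$ on $N$ observations such that
$$r(T,F)\le r(T_F,F)\qquad\text{for all }F\in\mathcal F .$$
We write $\asymp$ for equality up to positive factors that depend only on $\delta$.

**THEOREM 4.1.** *Let $0<\delta\le1/10$, $k\ge1$ and $n\ge32/\delta$.*

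(a) *Over classes of at most $k$ shapes, $\max N(n,\mathcal F)\asymp nk^2$.*

(b) *Over classes of at most $k$ strongly unimodal shapes, $\max N(n,\mathcal F)\asymp n\min(k,n)$.*

(c) *For the class of all strongly unimodal shapes, $N(n,\mathcal F)\asymp n^2$.*

The proof occupies the rest of this section.

### 4.1 *Least favorable cycles*

**LEMMA 4.1.** *Let $T$ be an estimator on $N$ observations. If $F_k=F_0+t$ and $Nd(F_{j-1},F_j)^2\le2$ for $1\le j\le k$, then*
$$|t|\le2\sum_{j=0}^{k-1}r(T,F_j).$$
*In particular, every shape $F$ satisfies*
$$d\big(F,F+2r(T,F)\big)^2\ge2/N. \tag{4.1}$$

**PROOF.** The joint densities $p_N,q_N$ for two consecutive shapes have affinity at least $3/4$. Hence
$$\int\min(p_N,q_N)\ge\tfrac12(3/4)^2>2\delta .$$
Intervals that contain $T$ with probability at least $1-\delta$ under the two shapes must therefore meet. The interval for $F_k$ can be taken to be the translate by $t$ of the interval for $F_0$. This proves the first claim. The second follows from the case $k=1$ and the continuity of $t\mapsto d(F,F+t)$. □

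*Lower bound in* (a). We use a lattice, in the spirit of Hammersley's (1950) integer-valued mean. Put $\sigma^2=\delta n/32\ge1$. For $0\le j\le k$, let $F_j$ be the law of
$$X=\lfloor Y+V\rfloor+U,$$
where $Y\sim N(j/k,\sigma^2)$, $V$ is uniform on $[0,1]$, $U$ is uniform on $[-1/(4k),1/(4k)]$, and the three are independent. Then $F_k=F_0+1$. Since randomization does not increase $d$, we have $d(F_{j-1},F_j)\le1/(k\sigma)$.

Under $F_j$ the mean is $j/k$ and the variance is at most $2\sigma^2$. By Chebyshev's inequality, $|\bar X-j/k|<1/4$ with probability at least $1-\delta$. On that event the estimator
$$T_j=X_1-\operatorname{round}(X_1-\bar X+j/k)$$
equals $U_1$. So $r(T_j,F_j)\le1/(4k)$. If one estimator on $N\le2k^2\sigma^2$ observations matched $T_0,\dots,T_{k-1}$, Lemma 4.1 would give $1\le1/2$. Thus $N(n,\mathcal F)>\delta nk^2/16$.

*Lower bounds in* (b) *and* (c). Put $L=\log(1/\delta)$. Enlarging a class cannot decrease $N(n,\mathcal F)$, so it is enough to treat $k\le n/(3L)$. Let $t=3kL/n\le1$.

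We move the uniform density on $[0,1]$ to $[t,1+t]$, one end at a time. First use the densities proportional to
$$g_u(x)=1_{[0,1]}(x)+e^{-u(x-1)}1_{(1,1+t]}(x),\qquad u\text{ from }\infty\text{ to }0.$$
Then use those proportional to
$$g_u(x)=e^{-u(t-x)}1_{[0,t)}(x)+1_{[t,1+t]}(x),\qquad u\text{ from }0\text{ to }\infty.$$
All of them are strongly unimodal. In each half, the $L^2$-length of the curve $\sqrt{g_u}$ is at most
$$\frac12\int_0^\infty\min(t^3/3,\,2/u^3)^{1/2}\,\mathrm du\le2\sqrt t .$$
Normalizing $\sqrt{g_u}$ projects it onto the unit ball, which does not increase length. The whole curve therefore has $d$-length at most $8\sqrt t$. Choose points $F_0,\dots,F_k=F_0+t$ on it, with steps at most $8\sqrt t/k$.

Each of these densities is at least $1/2$ on a unit interval at one end of its support. The corresponding extreme of $n$ observations lies within $2L/n$ of that end, except with probability at most $(1-L/n)^n<\delta$. So each shape has an estimator with $r\le L/n$. If one estimator on $N\le k^2/(32t)$ observations matched them all, Lemma 4.1 would give $t\le2kL/n$, which is false. Thus $N(n,\mathcal F)>nk/(96L)$.

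The same conclusion holds for smooth positive densities. Convolution with a narrow Gaussian preserves strong unimodality, does not increase $d$, and moves the extremes arbitrarily little.

### 4.2 *An estimator for arbitrary shapes*

We prove the upper bound in (a). The estimator chooses one of the given $T_a$, using thresholds that lie far from the values taken at all relevant shapes. A related use of thresholds appears in the reproducible algorithms of Impagliazzo *et al.* (2022).

Write $r_a=r(T_a,F_a)$ for $1\le a\le k$. Divide the observations into
$$m=\lceil360k^2\log(4e/\delta)\rceil$$
blocks of size $n$. Put
$$p_a(F)=\max_yP_F(y\le T_a\le y+2r_a),$$
and let $\hat p_a$ be the same quantity for the empirical distribution of the $m$ block values of $T_a$. The statistic $\hat p_a$ is translation invariant. For $1\le i\le k$ set
$$w_i=\Big(\frac2m\log\frac{4k}{i\delta}\Big)^{1/2}.$$
The Kolmogorov distance between a distribution and its empirical version exceeds $x$ with probability at most $2e^{-2mx^2}$ (Massart (1990)). Therefore
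$$P_F\big(|\hat p_a-p_a(F)|>w_i\big)\le i\delta/(2k). \tag{4.2}$$
Jensen's inequality and $k!\ge(k/e)^k$ give $2\sum_{i\le k}w_i\le0.15$.

Before seeing the data, assign the shapes to stages as follows. Among the shapes not yet assigned, let $F_a$ have the smallest $r_a$. List the values of $p_a$ at the unassigned shapes as $p^{(1)}\ge p^{(2)}\ge\cdots$, and end the list with $-\infty$. Let $i$ be the first index with
$$p^{(i)}-p^{(i+1)}>2w_i .$$
Since $p^{(1)}\ge0.9$, we have $p^{(i)}\ge3/4$. Assign the first $i$ shapes to this stage. Give the stage the estimator $T_a$ and the threshold $p^{(i)}-w_i$. Repeat until no shapes remain.

Given the data, stop at the first stage where $\hat p_a$ reaches the threshold, or at the last stage if this never happens. Report the median of the block values of that stage's estimator.

The numbers $i$ of the stages add up to $k$. By (4.2), under $F_j$ we stop at the stage of $F_j$ with probability at least $1-\delta/2$. At that stage, some fixed interval of length $2r_a\le2r_j$ contains each block value with probability at least $3/4$. It contains their median except with probability at most $e^{-m/8}\le\delta/2$. Hence $N(n,\mathcal F)\le mn$.

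### 4.3 *An estimator for strongly unimodal shapes*

We use two known facts about a strongly unimodal $F$ with variance $\sigma^2$.

- The function $t\mapsto A(F,F+t)$ is log-concave (Prékopa (1973)). It is also even, so $d(F,F+t)$ is nondecreasing in $|t|$.
- The density satisfies $\sup f\le1/\sigma$ (Lovász and Vempala (2007)).

By the second fact and unimodality,
$$d(F,F+t)^2\le4\int|f(x)-f(x-t)|\,\mathrm dx\le8|t|/\sigma .$$
So (4.1) gives $r(T_F,F)\ge\sigma/(8n)$. By Chebyshev's inequality, the mean of $\lceil64n^2/\delta\rceil$ observations matches every $T_F$. This proves the upper bound in (c), and that in (b) for $k>n$.

Now let $k\le n$. We use $2M$ observations, where $M$ will be a constant multiple of $nk$. Define the pseudometric
$$D_{ij}=\sqrt M\,\min_td(F_i,F_j+t).$$
Let $e_i$ be the largest $u$ for which $\#\{j:D_{ij}\le u\}\ge u^2$. Thus $1\le e_i\le\sqrt k$. The number $e_i$ measures how crowded the class is near $F_i$.

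**LEMMA 4.2.** *There is a constant $K\ge1$, depending only on $\delta$, with the following property. From $2M$ observations one can compute an invariant index $\hat\jmath$ and an estimator $\hat\theta$ such that, for every $i$,*
$$P_{F_i}\big(\sqrt M\,d(F_{\hat\jmath}+\hat\theta,F_i)\le Ke_i\big)\ge1-\delta .$$

**PROOF.** From the first $M$ observations compute, for each $j$, the maximum likelihood estimator $\hat\theta_j$ for the shape $F_j$. We use upper semicontinuous densities and take the midpoint of the maximizers, or $X_1$ if the likelihood vanishes identically. Put $Q_j=F_j+\hat\theta_j$.

Suppose that $F_i$ is true. By concavity, $\hat\theta_i\ge t>0$ implies that the likelihood at $t$ is at least that at zero. By Markov's inequality, this has probability at most $A(F_i,F_i+t)^M$. The same holds on the other side, so
$$P\big(\sqrt M\,d(Q_i,F_i)>K_0\big)\le2e^{-K_0^2/8}\le\delta/2$$
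for a suitable $K_0$. Condition on a first half-sample for which $\sqrt M\,d(Q_i,F_i)\le K_0$.

We select among the $Q_j$ by the tournament of Birgé (2006), using a test statistic studied by Suresh (2021). Say that $j$ *beats* $l$ if the sum of $(q_j-q_l)/(q_j+q_l)$ over the second half-sample is nonnegative, with $0/0=0$. Let $R_l$ be the largest value of $d(Q_j,Q_l)$ among those $j$ that beat $l$. Let $\hat\jmath$ be the first minimizer of $R_l$, and put $\hat\theta=\hat\theta_{\hat\jmath}$. One of $i$ and $\hat\jmath$ beats the other, so $d(Q_{\hat\jmath},Q_i)\le R_i$.

Put $u_j=\sqrt M\,d(Q_i,Q_j)$, and suppose that $u_j\ge8K_0$. Let
$$\chi=\frac{q_j-q_i}{q_j+q_i},\qquad\Delta=\int\frac{(q_j-q_i)^2}{q_j+q_i}\ge\frac{u_j^2}{4M}.$$
Then $\int\chi q_i=-\Delta/2$, $\int\chi^2q_i\le\Delta$ and $\|\sqrt{f_i}-\sqrt{q_i}\|\le\sqrt\Delta/8$. Since $|\chi|\le1$, it follows that
$$\|\chi\sqrt{f_i}\|\le\tfrac98\sqrt\Delta,\qquad\int\chi f_i\le-\tfrac12\Delta+\tfrac{17}{64}\Delta<-\tfrac15\Delta .$$
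By Bernstein's inequality, $j$ beats $i$ with probability at most $e^{-c_0u_j^2}$, where $c_0>0$ is an absolute constant.

We have $u_j\ge D_{ij}$. So for each $u>e_i$, fewer than $u^2$ indices satisfy $u_j\le u$. For an integer $K_1\ge8K_0$ this gives
$$P\big(\sqrt M\,R_i>K_1e_i\big)\le\sum_{l\ge K_1}(l+1)^2e^{-c_0l^2},$$
which is at most $\delta/2$ when $K_1$ is large. Take $K=K_0+K_1$. □

It remains to choose centers that change little between shapes which Lemma 4.2 may confuse. Take
$$M=\lceil128(K+2)^2nk\rceil .$$

*Representatives.* Go through the indices in order of decreasing $e_i$. Keep $i$ if its ball $\{j:D_{ij}\le e_i\}$ is disjoint from the balls already kept. Call the kept indices *representatives*. Their balls are disjoint, so
$$\sum_{a\text{ representative}}e_a^2\le k. \tag{4.3}$$
Every $i$ has a representative $a(i)$ with $e_i\le e_{a(i)}$ and $D_{i,a(i)}\le2e_{a(i)}$. We take $a(i)=i$ if $i$ was kept. Translating a shape does not change the problem, so we may assume that
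$$\sqrt M\,d(F_i,F_{a(i)})\le2e_{a(i)}. \tag{4.4}$$

*Centers.* For each representative choose $\rho_a>0$ with $d(F_a,F_a+\rho_a)^2=1/(16n)$. For representatives $a$ and $b$, possibly equal, call $(a,b,t)$ an *edge* if
$$\sqrt M\,d(F_a,F_b+t)\le(K+2)(e_a+e_b).$$
In that case $(b,a,-t)$ is also an edge. We claim that there are numbers $c_a$ such that
$$|c_b+t-c_a|\le\min(\rho_a,\rho_b)\qquad\text{for every edge }(a,b,t). \tag{4.5}$$

Consider a closed walk of $\ell$ edges through $\ell$ distinct representatives, and let $t$ be the sum of its labels. For any $a$ on the walk, the triangle inequality, the Cauchy-Schwarz inequality and (4.3) give
$$d(F_a,F_a+t)^2\le\frac{4(K+2)^2\ell k}M\le\frac\ell{32n}.$$
On the other hand, log-concavity of the affinity and $\ell\le k\le n$ give
$$d(F_a,F_a+\ell\rho_a)^2\ge8\Big(1-\Big(1-\frac1{128n}\Big)^\ell\Big)>\frac\ell{32n}.$$
Hence $|t|<\ell\rho_a$ for every $a$ on the walk.

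Give the edge $(a,b,t)$ the weight $t-\min(\rho_a,\rho_b)$. We have just shown that no closed walk has positive total weight. The labels of edges are bounded, because an edge has $d(F_a,F_b+t)<1$, while $d(F_a,F_b+t)\to\sqrt8$ as $|t|\to\infty$. So the supremum $c_a$ of the total weights of walks starting at $a$, including the empty walk, is finite. Placing an edge in front of a walk gives $c_a\ge t-\min(\rho_a,\rho_b)+c_b$. The reversed edge gives the other half of (4.5).

*The estimator.* Put
$$T=\hat\theta+c_{a(\hat\jmath)} .$$
Suppose that $F_i$ is true, and write $a=a(i)$. By Lemma 4.2 and (4.4), the triple $(a,a(\hat\jmath),\hat\theta)$ is an edge with probability at least $1-\delta$. On that event $|T-c_a|\le\rho_a$.

Finally, let $r_i=r(T_{F_i},F_i)$. By (4.4), (4.1) and the triangle inequality,
$$d(F_i,F_i+\rho_a)\le\frac1{4\sqrt n}+4\sqrt{\frac kM}<\frac1{\sqrt{2n}}\le d(F_i,F_i+r_i).$$
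Hence $\rho_a\le r_i$, and $N(n,\mathcal F)\le2M$. This completes the proof of Theorem 4.1. □

## 5. Concluding remarks

Symmetry does two jobs in location estimation. It names the parameter, and it prevents changes of shape from helping a distribution to move. Freedom to define the center replaces the first of these, but in general not the second. For compact classes under (A1) and (A2), paths of shapes account for the whole asymptotic minimax variance.

The results support the view of Morgenthaler and Hurvich that selecting a shape can be a sound alternative to estimating it. The sample mean, which corresponds to the single Gaussian representative, has optimal guaranteed efficiency to first order in Theorem 3.2. It also attains the optimal order in Theorem 4.1(c). For procedures that compromise between several situations (Morgenthaler (1986), Morgenthaler and Tukey (1991)), parts (a) and (b) give the worst-case price of including $k$ situations when symmetry is not assumed.

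Theorem 3.1 gives no rate of convergence, and its upper bound does not cover noncompact classes such as the full gross-error model. In Theorem 4.1 the constants depend on $\delta$, and the centers may depend on $n$ and on the class. The estimators built in Sections 3.1, 4.2 and 4.3 establish what is attainable, and were not designed for routine computation.
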